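# Instance-Optimal Frequency Estimation of Packet Streams with Limited Space

Claude

*Autonomous unpublished manuscript*

## Abstract

How small a flow can a router detect with a given number of counters? The known answers concern worst-case or uniformly random arrival orders. We answer the question for each stream individually, in the model of Demaine, López-Ortiz and Munro, where categories can only be stored and tested for equality.

Let $t^*(\sigma,k)$ be the smallest flow size that a randomized $k$-counter algorithm, *designed for the particular stream* $\sigma$, can find wherever the flow is hidden in $\sigma$. We give one algorithm that matches this benchmark on every stream, knowing only an upper bound $N$ on the length. For any fixed $\varepsilon>0$, it uses $O(k+\log^5N)$ counters and constant expected amortized time per packet. Against an oblivious adversary, it estimates each frequency to within $(1+\varepsilon)\,t^*(\sigma,k)$ with probability $0.9$.

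We also bound the error by an explicit measure of burstiness. This bound contains the $\ell_2$ tail guarantee of CountSketch and the square-root threshold for random order, and it extends to long-range dependent traffic.

## 1 Introduction

**Problem.** A router sees $n$ packets, each belonging to a category, and can monitor $m$ categories at a time. It should report every category with more than $t$ packets, for $t$ as small as possible.

Demaine, López-Ortiz and Munro [11] gave two answers. In any order, the deterministic algorithm FREQUENT achieves $t=n/(m+1)$. In random order, sampling finds the leading categories down to about $\sqrt{n/m}$. They asked whether randomization could achieve the second bound against an oblivious adversary.

In general it cannot (Section 4.2). But that failure comes from particular streams, and leaves a finer question. Which streams are hard, how hard are they, and can one algorithm be optimal on all of them?

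**Application.** Internet traffic is correlated over many time scales [17], so a random-order bound need not apply to it. A worst-case bound applies, but may demand far too much memory. An operator would like to know that nobody who had studied the traffic on a link could design a much better monitor for it. We prove such a guarantee for monitors that only test categories for equality. The competing monitor may even know the entire background trace in advance.

**Our results.** We give an algorithm, FREQUENT-ADAPTIVE, with a size parameter $k$. For fixed $\varepsilon$ and $\delta$ it uses $O(k+\log^5N)$ counters on streams of length at most $N$. It never overestimates. The error bounds below hold for each category with probability $1-\delta-1/N$, on any stream chosen independently of the algorithm's coins.

1. *Optimality on every stream* [Section 4]:

   (a) The error is at most $1+\varepsilon$ times the detection threshold of the best $k$-counter equality-testing algorithm designed for that stream.

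   (b) That threshold is characterized, with the same kind of slack, by a deterministic process. Run FREQUENT, but limit the *sum* of the truncated counters instead of their *number*, and count the decrements.

2. *Explicit thresholds* [Section 5]. For every rate $\rho$, the error is at most $\max\{(1+\varepsilon)\rho n,\sqrt{Q_\rho/k}\}$. Here $Q_\rho$ measures how far the flows, apart from any $k$ of them, burst above rate $\rho$. This gives:

   (a) the $\ell_2$ tail bound in every order;

   (b) the threshold $O(\sqrt{n/k})$ in random order, for flows that stand out from all but $k$ others;

   (c) the threshold $O((n/k)^{1/(3-2H)})$ for such flows under a variance condition with Hurst exponent $H\in(1/2,1]$.

   Parts (b) and (c) hold with constant probability over the traffic.

3. With associative memory, the expected amortized time per packet is constant [Section 3.4].

The gain can be exponential. Let $\sqrt n$ categories take turns, and let an adversary overwrite any $2\sqrt n$ packets with a new flow. Random-order results do not apply, and the $\ell_2$ guarantee detects this flow only with $\Omega(\sqrt n)$ counters. Our algorithm needs $O(\log^5n)$.

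**Related work.** FREQUENT goes back to Misra and Gries [18]. Its error depends only on the $\ell_1$ tail of the frequencies [5]. CountSketch [10] achieves an $\ell_2$ tail bound, and BPTree [6] finds $\ell_2$ heavy hitters in fewer words. Further savings are known for random order [8] and for uniformly placed heavy hitters [21]. Lower bounds for algorithms that may compute on category names appear in [2, 7]. These results concern classes of streams, and we do not improve their worst-case bit complexity. We know of no earlier frequent-items algorithm that is optimal for each arrival order.

Instance optimality originates with Fagin, Lotem and Naor [13]; see also [1, 20]. Our benchmark is a local minimax one, in the sense used in statistics [9].

The algorithm builds on several earlier ideas. Admitting a category at random and then counting it is due to Gibbons and Matias [14] and Estan and Varghese [12], and our way of lowering the sampling rate is that of [14]. Random admission is combined with eviction in [3, 16, 21]. Peng and Rubinstein [19] stress, for the experts problem, that a sampled candidate should not influence its own eviction. Lemma 3 uses the union bound over computation paths of [4]. The main new ingredient is the lower bound of Section 4.3, which turns the execution of our algorithm into a hard input for all of its competitors.

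## 2 Model

### 2.1 Computation and Storage

For lower bounds we use the model of [11, Section 2.1.2], with randomization. A *$k$-counter algorithm* holds at most $k$ categories between consecutive packets. It may test the held categories and the current packet for equality, and can do nothing else with them. Its other memory and its running time are unlimited. It reports the categories that it holds at the end.

Our algorithm obeys these rules and keeps only $O(1)$ words per counter. For time bounds we assume, as in [11], constant-time lookup of a category. We also assume constant-time Bernoulli and geometric random draws.

### 2.2 Network Traffic

A stream $\sigma=x_1,\dots,x_n$ is arbitrary, but is fixed before any coins are tossed. Category $y$ has $f_y$ packets in all, and $N_y(I)$ packets in an interval $I$ of positions.

For $P\subseteq\{1,\dots,n\}$, let $\sigma^P$ be the stream in which the packets at positions $P$ are overwritten by a new category $z$. We call $z$ a *hidden flow*. Note that $\sigma^\emptyset=\sigma$.

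### 2.3 Guarantees

An algorithm that knows its entire input can simply pick up the right packets. A meaningful competitor must therefore be ignorant of something. Ours is ignorant only of the position of one flow.

**Definition.** The *local threshold* $t^*(\sigma,k)$ is the least integer $t\ge1$ for which some $k$-counter algorithm has the following property: for every $P$ with $|P|\ge t$, it reports $z$ on input $\sigma^P$ with probability at least $1/2$. The algorithm may depend arbitrarily on $t$ and on which packets of $\sigma$ are equal.

Throughout, fix $k\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $N\ge\max\{n,8\}$. Put
$$L=\lceil\log_2N\rceil+2,\qquad \gamma=\frac1{\lceil200/\varepsilon\rceil},\qquad \lambda=\Big\lceil\frac2\gamma\ln\frac1\delta\Big\rceil,\qquad \mu=\max\Big\{L^5,\frac{576k}{\gamma^6}\Big\}.$$
We have not optimized the constants.

## 3 Counting with Paced Decrements

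### 3.1 Counters as Stacks

Imagine a stack for every category. Each packet pushes a *unit* onto the stack of its category. Between packets there may be *ticks*, each of which pops every nonempty stack. A *schedule* specifies when the ticks occur. FREQUENT is the case of ticking whenever more than $m$ stacks are nonempty.

Let $r_y$ be the height of stack $y$, and let $D$ be the number of ticks so far. Then
$$f_y-D\le r_y\le f_y. \tag{1}$$
The *current scale* $b$ is the power of two with $b\le D+1<2b$. For any $b$, define the *mass*
$$W_b=\sum_y\min\{r_y,b\}.$$
Doubling $b$ cannot increase $W_b/b$. A schedule is *justified* if $W_b\ge\mu b$ just before every tick, where $b$ is the current scale.

We cannot store the stacks. Instead, one procedure samples them, and an independent procedure decides when to tick. Both use the following standard bounds.

**Lemma 1 (Chernoff bounds).** *Let $X$ be a sum of independent indicators with mean $\nu\le\bar\nu$, and let $0<\eta\le1$. Then $\Pr\{X\ge(1+\eta)\bar\nu\}\le e^{-\eta^2\bar\nu/3}$ and $\Pr\{X\le\nu/2\}\le e^{-\nu/8}$. The same bounds hold for sampling without replacement [15].*

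### 3.2 Sampling the Stacks

Let $p=\min\{1,\lambda/b\}$ for the current scale $b$. Let $G_p$ denote a geometric variable with $\Pr\{G_p\ge g\}=(1-p)^g$. An unmonitored category has $c_y=0$.

> **Algorithm SAMPLE**
> 1. For each packet, of category $y$:
>    - (a) If $y$ is monitored, increment $c_y$.
>    - (b) Otherwise, with probability $p$, start monitoring $y$ with $c_y=1$.
> 2. At each tick:
>    - (a) Decrement every counter.
>    - (b) If the tick lowers $p$ to $p'$, then independently for each counter, with probability $1-p'/p$, subtract a fresh copy of $1+G_{p'}$.
>    - (c) Release every counter that is no longer positive.

**Lemma 2.** *Fix a stream and a schedule. Then always $c_y\le f_y$, and at the end $\Pr\{c_y<f_y-(1+\gamma)D\}\le\delta$ for each $y$. If $W_b\le31\mu b$ at all times, then with probability at least $1-N^{-2}$, SAMPLE never uses more than $62\lambda\mu$ counters.*

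**Proof.** The counters of different categories are independent. We show by induction that the deficit $r_y-c_y$ is distributed as $\min\{r_y,G_p\}$.

- A packet of $y$ leaves the deficit unchanged unless it equals $r_y$. In that case it increases with probability $1-p$. This is the memoryless property of $G_p$.
- A decrement replaces the deficit by its minimum with the new height.
- For Step 2(b), retain each success in a sequence of $p$-trials with probability $p'/p$. This shows that $G_{p'}$ is distributed as $G_p+\xi(1+G'_{p'})$, where the three variables are independent and $\xi$ is an indicator with mean $1-p'/p$.

If $p=1$, the deficit is zero. Otherwise $b\ge2$ and $D\ge b/2$, so
$$\Pr\{G_p>\gamma D\}\le e^{-p\gamma D}\le e^{-\lambda\gamma/2}\le\delta .$$
Together with (1), this proves the first claim.

Category $y$ is monitored with probability at most $\min\{1,pr_y\}\le\lambda\min\{r_y,b\}/b$. The expected number of counters is thus at most $31\lambda\mu$. By Lemma 1, the probability of exceeding twice this after some packet is at most $Ne^{-31\lambda\mu/3}\le N^{-2}$. The last step needs only $\mu\ge L$. □

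### 3.3 Choosing the Schedule

We would like to tick whenever a sample shows that the mass is large. However, ticks change the mass, so a reused sample might cease to be representative. We prevent this by letting each sample reveal very little.

Call a unit *$b$-exposed* if it is on its stack and has never had $3b$ or more units above it. Let $E_b$ be the number of such units.

The number of exposed units in stack $y$ evolves like $r_y$, except that it is capped at $3b$. It equals $r_y$ until the cap is first reached, and is at least $3b-D$ afterwards. Hence, for the current scale and all larger ones,
$$W_b\le E_b\le3W_b. \tag{2}$$
Given its category and the number of units above it, we can track whether a unit is exposed using equality tests alone.

Divide the stream into *rounds* of $\mu$ packets. For $0\le h<L$ and $a\ge0$, rounds $2a2^h+1,\dots,(2a+1)2^h$ form a *block* of level $h$. After $R$ rounds, the binary expansion of $R$ partitions those rounds into at most $L$ blocks, which we call *active*. At each level, at most one block is active or partly read.

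Put $\Delta=20L^2$ and $\pi_b=L\Delta/(\mu b)\le1$. For each scale $b\in\{1,2,\dots,2^{L-1}\}$ and each block $A$, take an independent sample that contains each unit of $A$ with probability $\pi_b$. Define:

- $E_{b,A}$, the number of $b$-exposed units from $A$;
- $X_{b,A}$, the number of these that are in the sample;
- $Y_{b,A}$, which is $X_{b,A}$ rounded up to a power of two, with zero left unchanged.

> **Algorithm PACE**
> 1. Store only the sampled exposed units of active or partly read blocks, and only for the current and larger scales.
> 2. For each complete round:
>    - (a) Buffer the round. Then update the stored units and add the newly sampled ones.
>    - (b) While $\sum_{A\text{ active}}Y_{b,A}\ge14L\Delta$ for the current scale $b$, issue a tick and update the stored units.

**Lemma 3.** *With probability at least $1-N^{-3}$, the schedule is justified, $W_b\le31\mu b$ at all times for the current scale, and PACE stores $O(L^5)$ units besides its buffer.*

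**Proof.** A *step* is an execution of 2(a) or a tick. Each tick pops a unit, so there are at most $2N$ steps. We first show that, with the stated probability, every sample satisfies
$$\tfrac12\pi_bE_{b,A}-\Delta\;\le\; X_{b,A}\;\le\;2\pi_bE_{b,A}+\Delta \tag{3}$$
after every step.

Fix a pair $(b,A)$ and condition on all the other samples. The remaining sample affects the schedule only through the values $Y_{b,A}$ read in 2(b). These are read only after $A$ is complete. From then on $X_{b,A}$ cannot increase, because a unit never becomes exposed again. The values read therefore form a nonincreasing sequence over at most $L$ possible values. Padded with zeros to length $2N$, there are at most $(2N+1)^L\le2^{L^2}$ such sequences.

For each possible sequence, consider the first $2N$ steps of the run in which PACE is given that sequence in place of $Y_{b,A}$. Its schedule and its exposed units are fixed independently of the sample. By Lemma 1, each inequality in (3) fails at a given step of this run with probability at most $e^{-\Delta/6}\le2^{-4L^2}$.

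The real run is one of these runs. There are at most $2NL$ pairs $(b,A)$, so the total failure probability is at most
$$8LN^2\cdot2^{L^2}\cdot2^{-4L^2}\le N^{-3}.$$

Now assume (3). Just before a tick,
$$14L\Delta\le2\sum_{A\text{ active}}X_{b,A}\le4\pi_bE_b+2L\Delta .$$
Thus $E_b\ge3\mu b$, and (2) gives $W_b\ge\mu b$.

When the loop ends, $14L\Delta>\frac12\pi_bE_b-L\Delta$, so $W_b\le E_b<30\mu b$. The next round adds at most $\mu$ to the mass. Neither ticks nor changes of scale increase $W_b/b$. Hence $W_b\le31\mu b$ at all times, for the current scale and all larger ones.

Finally, (2) and (3) show that each of the at most $L^2$ stored samples has $O(L\Delta)$ units. □

### 3.4 Data Structures

FREQUENT-ADAPTIVE runs PACE and SAMPLE with independent coins, passing the ticks of the first to the second. Its estimates are the counters $c_y$. If a space bound of Lemma 2 or 3 would be exceeded, it stops and reports zeros.

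**Theorem 1.** *FREQUENT-ADAPTIVE uses $O(\lambda\mu)$ counters and $O(1)$ expected amortized time per packet. Always $c_y\le f_y$. For each $y$, with probability at least $1-\delta-1/N$, the schedule is justified and $c_y\ge f_y-(1+\gamma)D$.*

**Proof.** Condition on the coins of PACE. The claims about space and error then follow from Lemmas 2 and 3.

In SAMPLE, the work done on a counter at a tick is charged to an earlier increment of that counter.

PACE groups each buffered round by category and records, for each packet, the number of later equal packets in the round. Depths only increase within a round, so exposure can be checked at its end. Drawing the samples by geometric skips takes $O(L^4)$ expected time. A round therefore costs $O(\mu+L^5)=O(\mu)$, and so does a tick.

A justified tick pops at least $\mu$ stacks, so a justified schedule has at most $n/\mu$ ticks. The failure event of Lemma 3 contributes $O(1)$ to the expected total time. □

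It remains to bound the number of ticks in a justified schedule.

## 4 Optimality on Every Stream

### 4.1 Overview

Suppose a justified schedule has $T\ge1$ ticks. A unit that survives many ticks belongs to a category that received as many packets in the meantime. By following one unit after another, a hidden flow can collect nearly $T$ packets. A competitor can notice the flow only by holding the right category at a moment when the flow switches. We will make these moments unpredictable.

Number the ticks $1,\dots,T$. For a unit $u$, let $s_u$ be the number of ticks before it was pushed. Say that $u$ *covers* tick $i$ if it is on its stack just before that tick. Put $M=\lceil\gamma\mu T/4\rceil$.

**Lemma 4.**

*(a) If $u$ covers tick $i$, then its category has at least $i-s_u$ packets from the packet of $u$, inclusive, up to tick $i$.*

*(b) Let $S$ be a set of at most $\mu/2$ categories. Let $\mathcal U$ consist of the units of categories outside $S$ that are pushed before tick $T$ and lie among the lowest $T$ positions of their stacks. Then every tick $i>\gamma T$ is covered by at least $M$ units of $\mathcal U$.*

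**Proof.** Each of the ticks $s_u+1,\dots,i$ pops $u$ or a unit above it. This proves (a).

Just before tick $i$, the current scale satisfies $i/2<b\le T$. The number of units in (b) is therefore
$$\sum_{y\notin S}\min\{r_y,T\}\ge W_b-|S|b\ge\mu b/2>\gamma\mu T/4. \qquad\square$$

### 4.2 Hiding a Flow

A *leg* consists of a category and two moments between packets. It *takes* all packets of that category between those moments. Consider legs whose time intervals have disjoint interiors, and let $P$ be the set of packets they take.

**Lemma 5.** *Fix the coins of a $k$-counter algorithm. Suppose that in its run on $\sigma$, it holds the category of no leg at either end of that leg. Then on $\sigma^P$ it does not report $z$.*

**Proof.** We show that the two runs are in the same state outside the legs. This suffices, because the run on $\sigma$ never holds $z$.

At the start of a leg of category $y$, the common state holds neither $y$ nor $z$. During the leg, the two inputs differ by exchanging the names $y$ and $z$. All equality tests therefore have the same outcomes, and the states differ only by that exchange. At the end of the leg, the run on $\sigma$ holds neither name, so the states agree again. □

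For example, let $\sigma$ have $a$ windows, each containing $4ak$ fresh categories of equal size. Let the hidden flow take a random category from each window. The hypothesis of Lemma 5 fails with probability at most $1/4$. The flow has $n/(4ak)$ packets and is $a$ times larger than any other. So the $\sqrt{n/k}$ threshold cannot hold against every oblivious adversary. This is essentially the disjointness argument of [2].

### 4.3 Lower Bound

**Theorem 2.** *If $\sigma$, or any stream $\sigma^{P_0}$, has a justified schedule with $T$ ticks, then $t^*(\sigma,k)>(1-83\gamma)T$.*

**Proof.** Assume $T\ge1$, and take $\mathcal U$ from Lemma 4 with $S=\{z\}$. Every packet of a category other than $z$ is also a packet of that category in $\sigma$. So Lemma 4(a) holds in $\sigma$ for all units of $\mathcal U$, and from now on we work in $\sigma$.

Let $e_u$ be the tick that pops $u$. If $u$ survives tick $T$ at position $h\le T$ of its stack, put $e_u=T+h$. Let $\ell_u=e_u-s_u$. Then:

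- $u$ covers a tick $i\le T$ exactly when $i\in(s_u,e_u]$;
- all these intervals lie in $(0,2T]$;
- units of the same category have distinct values $e_u$.

*Step 1: Most ticks have many ripe units.* Choose a minimal subfamily $\mathcal V\subseteq\mathcal U$ that covers each tick $i>\gamma T$ at least $M$ times.

No integer lies in more than $2M$ of its intervals. Otherwise, one of those intervals would be neither among the $M$ that start first nor among the $M$ that end last, and it could be removed. Hence $\sum_{u\in\mathcal V}\ell_u\le4MT$.

Call $u$ *ripe* at tick $i$ if it covers $i$ and $i-s_u>\gamma\ell_u$. There are at most $4\gamma MT$ pairs of a unit of $\mathcal V$ and a tick that it covers without being ripe. So at most $8\gamma T$ ticks belong to more than $M/2$ such pairs. All but $9\gamma T$ ticks therefore have at least $M/2$ ripe units in $\mathcal V$.

*Step 2: Spreading out the switching times.* Put $g_u=\max\{1,\lfloor\gamma^2\ell_u\rfloor\}$, so that $\ell_u\le2g_u/\gamma^2$. The *cells* of $u$ are the integer intervals
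$$\big(s_u+(j-1)g_u,\ s_u+jg_u\big],\qquad j=0,1,\dots,\lfloor\ell_u/g_u\rfloor .$$
There are at most $3/\gamma^2$ of them. We claim that one integer, a *gate*, can be chosen from each cell so that, within any one category, no integer is chosen more than $9/\gamma^4$ times.

Fix a category and an integer interval $J$. If $u$ has a cell inside $J$, then $g_u\le|J|$, so $\ell_u\le2|J|/\gamma^2$. The last element of that cell lies in $[s_u,e_u]$. Consequently
$$\min J\le e_u\le\max J+2|J|/\gamma^2 .$$
The values $e_u$ are distinct, so there are at most $3|J|/\gamma^2$ such units. Thus at most $9|J|/\gamma^4$ cells lie inside $J$.

The union of any set of cells splits into maximal intervals, and each of the cells lies inside one of them. Hall's condition therefore holds with $9/\gamma^4$ copies of each integer. Hall's theorem proves the claim.

Let $a_u$ be the gate of cell $0$, so that $s_u-(g_u-1)\le a_u\le s_u$. Gates at or below zero denote the beginning of the stream.

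Suppose $u$ is ripe at $i$. Then $g_u-1\le\gamma(i-s_u)$, and $j=\lfloor(i-s_u)/g_u\rfloor$ is at least $1$. The gate $a'$ of cell $j$ satisfies
$$s_u<a'\le i,\qquad a'\ge i-2(g_u-1).$$
By Lemma 4(a), the leg that follows the category of $u$ from tick $a_u$ to tick $a'$ takes at least
$$a'-s_u\ \ge\ (1-2\gamma)(i-s_u)\ \ge\ (1-3\gamma)(i-a_u) \tag{4}$$
packets. The last inequality uses $i-a_u\le(1+\gamma)(i-s_u)$.

*Step 3: The hidden flow.* Select each unit of $\mathcal V$ independently with probability $q=2/(\gamma M)$. The choice of $\mu$ gives $M\ge144kT/\gamma^5$, so $q\le1$.

Call a tick *idle* if no selected unit is ripe there. A tick with at least $M/2$ ripe units is idle with probability at most $e^{-1/\gamma}\le\gamma$. The expected number of idle ticks is thus at most $10\gamma T$. With probability at least $7/8$, there are at most $80\gamma T$.

Start at $i=T$ and repeat the following while $i\ge1$.

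- If $i$ is idle, decrease it by one.
- Otherwise, take the first selected unit $u$ that is ripe at $i$, add the leg in (4), and set $i=a_u$.

The legs do not overlap. Let $P$ be the set of packets they take. By (4), with probability at least $7/8$,
$$|P|\ge(1-3\gamma)(1-80\gamma)T\ge(1-83\gamma)T. \tag{5}$$

*Step 4: The competitor misses it.* Fix any $k$-counter algorithm and its coins. Let $H_i$ be the set of categories that it holds at tick $i$ when run on $\sigma$. These sets do not depend on the selection, and nothing is held at the beginning of the stream.

Every leg begins and ends at gates of a selected unit. The probability that some selected unit has a gate at some tick $i$ while its category lies in $H_i$ is at most
$$T\cdot k\cdot\frac9{\gamma^4}\cdot q=\frac{18kT}{\gamma^5M}\le\frac18 .$$

By Lemma 5, with probability at least $3/4$ over the selection and the coins, (5) holds and $z$ is not reported. Hence some fixed $P$ satisfying (5) makes the algorithm fail with probability at least $3/4$. □

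### 4.4 Matching the Local Threshold

**Theorem 3.** *FREQUENT-ADAPTIVE uses*
$$O\!\left(\frac{\log(1/\delta)}{\varepsilon}\Big(\frac k{\varepsilon^6}+\log^5N\Big)\right)$$
*counters. Let $\sigma$ be any stream of length at most $N$, and run the algorithm on $\sigma$ or on any $\sigma^P$. For each category $y$ of the input, with probability at least $1-\delta-1/N$,*
$$f_y-(1+\varepsilon)\,t^*(\sigma,k)\ \le\ c_y\ \le\ f_y .$$
*In particular, with this probability $y$ is reported if $f_y>(1+\varepsilon)\,t^*(\sigma,k)$.*

**Proof.** Combine Theorems 1 and 2, noting that $(1+\gamma)/(1-83\gamma)\le1+\varepsilon$. □

The algorithm thus solves the competitor's problem without knowing $\sigma$ or the threshold, and it also estimates every other category. Taking $\delta=N^{-2}$ makes the guarantee simultaneous for all categories, with high probability, at the cost of a factor $O(\log N)$ in space.

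The proof also characterizes the benchmark. Let $D(\sigma)$ be the number of ticks made by the deterministic rule "after each packet, tick while $W_b\ge\mu b$."

**Corollary 1.** *With $\delta=1/4$,*
$$(1-83\gamma)D(\sigma)<t^*(\sigma,k)\qquad\text{and}\qquad t^*(\sigma,62\lambda\mu)\le(1+\gamma)D(\sigma)+1 .$$

**Proof.** The rule produces a justified schedule, so Theorem 2 gives the first inequality.

For the second, a competitor runs SAMPLE with this schedule built in. On $\sigma$ we always have $W_b\le\mu b$. Overwriting packets cannot raise an old stack, and the new stack adds at most $b$ to the mass. So Lemma 2 applies on every $\sigma^P$. □

## 5 Explicit Thresholds

### 5.1 A Measure of Burstiness

For a rate $\rho\ge0$, define the *burst* at position $s$ by
$$\beta_\rho(s)=\max_{e\ge s}\big(N_{x_s}([s,e])-\rho(e-s)\big).$$
This is the furthest that the category of $x_s$ gets ahead of a leaky bucket of rate $\rho$ started at $s$. For a set $S$ of categories, put $Q_\rho(S)=\sum_{s:\,x_s\notin S}\beta_\rho(s)$. Define
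$$\tau(\sigma)=\inf_{\rho\ge0,\ |S|\le k}\ \max\Big\{(1+\varepsilon)\rho n,\ \sqrt{Q_\rho(S)/k}\Big\}.$$

**Theorem 4.** *On any stream $\sigma$ of length at most $N$, for each category $y$, FREQUENT-ADAPTIVE satisfies $f_y-\tau(\sigma)\le c_y\le f_y$ with probability at least $1-\delta-1/N$.*

**Proof.** Consider a justified schedule with $T\ge1$ ticks. Fix $\rho$ and $S$, write $Q=Q_\rho(S)$, and use Lemma 4(b).

Send $M$ walkers backward together from tick $T$. At a tick $i>\gamma T$, each free walker picks a unit $u\in\mathcal U$ that covers $i$ and is not being followed by another walker. Such a unit exists by Lemma 4(b). The walker follows $u$ back to its push, and becomes free again at tick $s_u$. No unit is picked twice.

Suppose $u$ was pushed at position $s$, and let $e$ be the last position before tick $i$. Lemma 4(a) gives
$$i-s_u\le N_{x_s}([s,e])\le\rho(e-s)+\beta_\rho(s).$$
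For one walker, the intervals $[s,e]$ are disjoint, and the left sides sum to at least $(1-\gamma)T$. Summing over all walkers and dividing by $M$ gives
$$(1-\gamma)T\le\rho n+\frac QM\le\rho n+\frac{4Q}{\gamma\mu T}.$$

If the last term is at most $\gamma T$, then $T\le\rho n/(1-2\gamma)$. Otherwise $T<(2/\gamma)\sqrt{Q/\mu}$. In both cases $(1+\gamma)T\le\max\{(1+\varepsilon)\rho n,\sqrt{Q/k}\}$. Theorem 1 completes the proof. □

In the round-robin example of Section 1, take $k=1$, $S=\{z\}$ and $\rho=1/\sqrt n$. Every remaining burst equals $1$, so $\tau\le(1+\varepsilon)\sqrt n$.

### 5.2 Three Kinds of Traffic

**Corollary 2.** *Fix $\varepsilon$ and a set $S$ of at most $k$ categories.*

*(a) In every order, $\tau\le\big(\sum_{y\notin S}f_y^2/k\big)^{1/2}$.*

*(b) Suppose the order is uniformly random and $f_y\le\theta$ for all $y\notin S$, where $\theta>0$. Then with probability $0.99$ over the order,*
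$$\tau\le\max\big\{(1+\varepsilon)^2\theta,\ O(\sqrt{n/k})\big\}.$$

*(c) Fix $H\in(1/2,1]$ and let $V\ge1$. Suppose the stream is random, and the categories $y\notin S$ have rates $\nu_y\le\theta/n$ with $\sum_y\nu_y\le1$. Suppose also that every interval $I$ satisfies*
$$\mathbf E\,N_y(I)\le\nu_y|I|,\qquad \mathbf{Var}\,N_y(I)\le V\big(\nu_y|I|+(\nu_y|I|)^{2H}\big).$$
*Then with probability $0.99$ over the stream, $\tau=O\big(1+\theta+(Vn/k)^{1/(3-2H)}\big)$.*

The hypothesis in (c) is modeled on the variance–time law of self-similar traffic [17]. It requires no independence between flows. The exponent tends to $1/2$ as $H\to1/2$ and equals $1$ at $H=1$, joining the two thresholds of [11].

**Proof.** (a) Take $\rho=0$. Then $\beta_0(s)\le f_{x_s}$.

(b) Take $\rho=(1+\varepsilon)\theta/n$, and condition on $x_s=y\notin S$. Let $d_g$ be the distance from $s$ to the $g$th later packet of $y$, or infinity if there is none. Then
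$$\beta_\rho(s)\le1+\sum_{g\ge1}g\cdot\mathbf 1\{d_g<g/\rho\}.$$
The next $\lfloor g/\rho\rfloor$ positions contain at most $g/(1+\varepsilon)$ packets of $y$ in expectation. Lemma 1 gives $\Pr\{d_g<g/\rho\}\le e^{-\varepsilon^2g/5}$. Hence $\mathbf E\,Q_\rho(S)=O(n)$, and Markov's inequality finishes the proof.

(c) Put $t=\max\{1,\theta,(Vn/k)^{1/(3-2H)}\}$ and $\rho=10t/n$. If $\rho>1$, the claim follows from $\tau\le n$, so assume $\rho\le1$.

Let $w_j=2^{j+1}/\rho$. A *window* of level $j$ is the set of positions in $[aw_j,(a+2)w_j)$, for an integer $a\ge0$. Stop at the first level $j_0$ with $w_{j_0}>n$, so that $2^{j_0}=O(t)$. A window $I$ of level $j$ has at most $2.5w_j$ positions, and therefore $\nu_y|I|\le2^{j-1}$.

Suppose $\beta_\rho(s)$ is attained at $e$. Let $y=x_s\notin S$ and $g=N_y([s,e])$. Then $\beta_\rho(s)\le g$ and $e-s<g/\rho$. So $[s,e]$ lies in a window $I$ of level $j=\min\{\lfloor\log_2g\rfloor,j_0\}$, and $N_y(I)\ge g\ge2^j$. Charging $s$ to that window gives
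$$Q_\rho(S)\le\sum_{j\le j_0}\ \sum_{I\text{ of level }j}\ \sum_{y\notin S}N_y(I)^2\,\mathbf 1\{N_y(I)\ge2^j\}.$$

When the indicator equals one, $N_y(I)\le2\big(N_y(I)-\mathbf E\,N_y(I)\big)$. Each term therefore has expectation at most
$$4\,\mathbf{Var}\,N_y(I)\le4V\nu_y|I|\big(1+2^{j(2H-1)}\big).$$
Each position lies in at most two windows per level. Summing gives $\mathbf E\,Q_\rho(S)=O(Vnt^{2H-1})=O(kt^2)$. Apply Markov's inequality. □

Part (b) tolerates adversarial interference. Suppose arbitrary packets are overwritten by new flows whose squared sizes sum to $F$, independently of the algorithm's coins. No old burst increases, so $Q_\rho(S)$ grows by at most $F$. The second term in (b) becomes $O(\sqrt{(n+F)/k})$.

**Remark.** Suppose all categories but one are unique. For $m\ge C\log^6n$ with $C$ a large constant, part (a) gives threshold $O(\sqrt{n\log n/m})$ with failure probability $O(1/n)$. Theorem 6 of [11] states that a factor $\log n$, rather than $\sqrt{\log n}$, is necessary. The discrepancy comes from the last display of its proof: $\big(1-(1-1/e)f/\sqrt{mn}\big)^{f\sqrt{mn}}$ tends to $e^{-(1-1/e)f^2}$, with exponent quadratic in $f$.

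## 6 Conclusion

Among algorithms that test categories only for equality, advance knowledge of the background traffic is worth little. For fixed accuracy and confidence, it saves at most a constant factor and a polylogarithmic additive term in the number of counters.

Three questions remain open. We do not know whether the additive term can be removed, or whether our amortized time bound can be made worst-case. It would also be interesting to find a stream-by-stream benchmark for algorithms that may hash or otherwise compute on category names, to which Theorem 2 does not apply.
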